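# Tight Update Bounds for Incremental Local Outlier Detection in Data Streams

Claude

*Autonomous unpublished manuscript*

***Abstract.* The incremental LOF (Local Outlier Factor) algorithm keeps exact outlier scores while records are inserted and deleted. In fixed dimension, its known analysis allows O(k³) score updates per operation, where k is the number of neighbors. This paper determines the true order for distinct records in Euclidean space of any fixed dimension D ≥ 2. One operation updates O(k) local densities and O(k²) scores. Both bounds are attained, even on average over an insertion-only stream. When records arrive in random order, or independently from any atomless distribution, the expected number of score updates is O(k^{3/2}). This bound is attained by suitable data sets in random order. If index operations take logarithmic time, as the original analysis assumes, the time per operation on n records falls from O(k² log n + k³) to O(k log n + k²). Without that assumption, we obtain time O(k² + k polylog n), amortized for planar data in general position and in expectation for random streams in any fixed dimension. All constants depend on D.**

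## I. INTRODUCTION

Monitoring applications need outlier scores that stay correct while the data change. The LOF score [2] compares the density at a record with the densities at its k nearest neighbors. A new record therefore disturbs the data set in three rounds: it changes neighbor distances, then densities, and finally scores. The reach of this disturbance limits the speed of every method that stores exact scores.

Pokrajac, Lazarevic and Latecki [1] introduced the incremental LOF algorithm, with the main result that the disturbance is bounded independently of the size of the data set. Their Theorems 5–8 lose a factor of order k in each round, and so allow O(k³) score updates. Their experiments on random data suggested growth no faster than k².

In this paper we determine the correct powers of k. The table gives the bounds per operation for distinct records in a fixed dimension D ≥ 2. The lower bounds refer to the worst data set and hold for k ≥ 4.

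| Quantity | Bound from [1] | This paper |
|---|---|---|
| Density updates | O(k²) | Θ(k) |
| Score updates, worst case or amortized | O(k³) | Θ(k²) |
| Score updates, expected in random order | O(k³) | Θ(k^{3/2}) |
| Time, given O(log n) index operations | O(k² log n + k³) | O(k log n + k²) |

The *spread* of a data set is the ratio of its largest to its smallest distance. For spread at most Δ, where Δ ≥ (1000k)⁶, we show that the worst-case and random-order counts are Θ(k·min{k, log Δ}) and Θ(k·min{√k, log Δ}). Our lower bounds count scores whose values really change, so they apply to every algorithm that stores all scores explicitly.

## II. BACKGROUND

Related work falls into three groups.

*Streaming variants of LOF.* Successors of [1] save memory by summarizing old records [3], or save time by leaving old scores unchanged [4]. They do not maintain the exact scores of all records.

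*Geometry of neighbor graphs.* Theorem 5 of [1] bounds the number F of reverse k-nearest neighbors by O(k2^D√D). The sharper bound F ≤ τk, where τ is the kissing number of R^D, is classical; see Miller, Teng, Thurston and Vavasis [5], and Zeger and Gersho [6] for k = 1. Substituting it into [1] gives O(τk²) density updates and O(τ²k³) score updates, the best earlier bounds known to us. Better estimates of τ do not affect these powers of k. Eppstein, Paterson and Yao [7] study longer paths, relating size to depth in the components of the nearest neighbor graph. Our Lemma 3 is a form of the packing argument behind Besicovitch's covering theorem [8]. Ordering balls by radius is standard in work on coloring numbers [9], and averaging over the last inserted record is backwards analysis [10].

*Neighbor search.* For running times we use the k-Semi-Yao graph of Rahmati, Abam, King and Whitesides [11], the planar structure of de Berg and Staals [12], and dynamic range trees [13].

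Throughout, S is a set of n ≥ k+2 distinct records in R^D. Ties in distance are broken lexicographically, so that the set kNN(y) has exactly k members. We write r(y) for the k-distance of y, that is, the distance to its k-th neighbor. The reachability distance, the local reachability density and the score are

$$\text{reach}(y,z)=\max\{|y-z|,\ r(z)\},\tag{1}$$

$$lrd(y)=k\Big/\sum_{z\in kNN(y)}\text{reach}(y,z),\tag{2}$$

$$LOF(y)=\frac{\sigma(y)}{k\cdot lrd(y)},\qquad \sigma(y)=\sum_{z\in kNN(y)}lrd(z).\tag{3}$$

## III. METHODOLOGY

An *operation at p* passes from S∖{p} to S, or from S to S∖{p}. In both cases we work with the neighbor graph of the larger set S. Write y→z if z = y or z ∈ kNN(y), and write y↔z if both y→z and z→y. Let B(y) be the open ball with center y and radius r(y). It contains at most k records, y included.

If y→z, then |y−z| ≤ r(y). Also r(z) ≤ 2r(y), because the closure of B(y) contains z and at least k other records. Consequently every path q→m↔x→p satisfies

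$$r(x)\le 4r(q),\quad |q-x|\le r(q)+r(x),\quad |q-p|\le r(q)+2r(x),\quad |q-p|\le 7r(q).\tag{4}$$

The last inequality follows by bounding the three steps by r(q), 2r(q) and 4r(q).

### A. Incremental LOF algorithm

Define

- A(p) = {x : x→p};
- M(p) = {m : m↔x for some x ∈ A(p)};
- L(p) = {q : q→m for some m ∈ M(p)}.

Then A(p) ⊆ M(p) ⊆ L(p). Apart from p itself, these are the three sets updated by the procedures of [1]. The next lemma restates the correctness theorems of that paper.

*Lemma 1.* An operation at p changes neighbor sets and k-distances only on A(p), densities only on M(p), and scores only on L(p).

*Proof.* The first claim is immediate. Let m ∉ A(p), and suppose that reach(m,x) changes for some x ∈ kNN(m). Then x ∈ A(p), and |m−x| is strictly less than the k-distance of x in S∖{p}. So m is among the first k−1 neighbors of x in S∖{p}, and hence among the first k in S. Thus m↔x and m ∈ M(p). The last claim follows from (3). □

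With each record we store its neighbors and their distances, its last neighbor, its reverse neighbors (with cross pointers), and the values lrd, σ and LOF. An operation has four steps.

1. Find A(p) and the new neighbor sets of its members. An insertion uses one kNN query and one reverse query. A deletion reads A(p) from storage and uses one kNN query for each remaining member.
2. Find M(p) in the graph of S. For each x ∈ A(p) and m ∈ kNN(x), test whether m→x by comparing x with the last neighbor of m.
3. Recompute lrd on M(p) by (2), and record the changes.
4. Recompute σ on A(p). For each m ∈ M(p)∖{p}, add the change in lrd(m) to σ(q) for all reverse neighbors q of m outside A(p). Refresh LOF on L(p) by (3).

Correctness follows from Lemma 1. Running times below refer to exact real arithmetic.

### B. Computational efficiency

Let κ be the largest number of unit vectors in R^D with pairwise angles at least π/8. Comparing volumes gives κ ≤ (1+1/sin(π/16))^D < 7^D. The kissing number τ is the corresponding quantity for the angle π/3.

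**Theorem 1.** For every S and every p ∈ S,

$$|M(p)|\le 2\kappa k+1,\qquad |L(p)|\le(\tau k+1)(2\kappa k+1).$$

If S has spread at most Δ, then also |L(p)| ≤ 35^D k(1+log₂Δ).

The proof rests on three lemmas. The first is the known bound on reverse neighbors.

*Lemma 2* [5]. |A(p)| ≤ τk+1.

*Proof.* Repeatedly select the remaining record x of A(p)∖{p} farthest from p, and discard the at most k records in B(x). A record y selected later satisfies |x−y| ≥ r(x) ≥ |x−p| ≥ |y−p|, so ∠xpy ≥ π/3. Hence there are at most τ selections. □

*Lemma 3.* Let z ∈ R^D, ρ > 0 and a ≥ 0. At most (2a+3)^D k records y satisfy both r(y) ≥ ρ and |y−z| ≤ r(y)+aρ.

*Proof.* Take z = 0 and ρ = 1. Repeatedly select a remaining such record y of largest norm, and discard the records in B(y). If y′ is selected after y, then |y′| ≤ |y| and |y−y′| ≥ max{1, |y|−a}.

Move every selected point of norm greater than a+1 radially to norm a+1. The distance between y and y′ remains at least 1:

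- If neither point moves, this is clear.
- If only y moves, the distance is at least (|y|−a)−(|y|−a−1) = 1.
- If both move, first move y to norm |y′|, which leaves a distance of at least |y′|−a. Scaling both points by (a+1)/|y′| then leaves at least (a+1)−a(a+1)/|y′| ≥ 1.

The open balls of radius 1/2 about the resulting points are disjoint and lie in a ball of radius a+3/2. So there are at most (2a+3)^D selections, and each discards at most k records. □

The ball B(m) of a record m ∈ M(p) need not come close to p. The next lemma shows that two balls together cover a whole sector with apex p.

*Lemma 4.* Let m↔x→p with m ≠ p. If 0 < |y−p| ≤ |m−p| and ∠ypm < π/8, then y ∈ B(m) ∪ B(x).

*Proof.* Take p = 0 and |m| = 1. Put t = |y|, δ = |m−x|, φ = ∠ypm and c = cos φ. Then c > 0.92 and sin φ < 0.383. Suppose that y lies in neither ball. Since r(m) ≥ δ and r(x) ≥ max{δ, |x|}, we have

$$|y-m|\ge\delta,\qquad |y-x|\ge\delta,\qquad |y-x|\ge|x|.\tag{5}$$

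*Case t ≥ 1/5.* The third inequality gives ⟨x,y⟩ ≤ t²/2. Hence tδ ≥ ⟨m−x,y⟩ ≥ tc−t²/2, so δ ≥ c−t/2 > 0. The first inequality gives δ² ≤ 1−2tc+t². Together these yield

$$tc-\tfrac34t^2\le \sin^2\varphi<0.147.$$

The left side is concave in t and exceeds 0.15 at both t = 1/5 and t = 1, a contradiction.

*Case t < 1/5.* By (5), xm is a shortest side of the triangle yxm, so ∠xym ≤ 60°. The third inequality in (5) gives ∠pyx < 90°. Therefore γ = ∠pym < 150°. On the other hand, γ is obtuse because ⟨−y, m−y⟩ = t²−tc < 0. The law of sines gives sin γ = sin φ/|y−m| < 0.383/0.8 < 1/2. Thus γ > 150°, a contradiction. □

*Proof of Theorem 1.* Repeatedly select the remaining record m of M(p)∖{p} farthest from p. Choose x with m↔x→p, and discard the at most 2k records in B(m) ∪ B(x). By Lemma 4, the directions from p to the selected records have pairwise angles at least π/8. This bounds |M(p)|. Since L(p) is the union of the sets A(m) for m ∈ M(p), Lemma 2 gives the second bound.

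For the third bound, cover the values of r by at most 1+log₂Δ intervals [ρ, 2ρ). If q→m↔x→p and r(x) ∈ [ρ, 2ρ), then (4) gives r(q) ≥ ρ/4 and |q−p| ≤ r(q)+4ρ. Lemma 3, with ρ/4 in place of ρ and a = 16, allows at most 35^D k such records q per interval. □

Section IV shows that L(p) can have order k². However, this cannot happen for most records of any one data set.

**Theorem 2.** For every S,

$$\frac1n\sum_{p\in S}|L(p)|\le 4\cdot14^D\,k^{3/2}.$$

For every λ > 0, the fraction of records p with |L(p)| ≥ λ is at most 32·187^D k³/λ².

We first bound the number of records reached through a single x. We then count the pairs (p,q) with q ∈ L(p) by removing one record at a time.

*Lemma 5.* For each record x, at most 11^D k records q admit a path q→m↔x.

*Proof.* By (4), Lemma 3 applies with z = x, ρ = r(x)/4 and a = 4. □

*Lemma 6.* Put Γ = 187^D k²(k+1). For all P, Q ⊆ S and t > 0,

$$\#\{(p,q)\in P\times Q:\ q\in L(p)\}\le t|Q|+\big(7^Dk+\Gamma/t\big)|P|.$$

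*Proof.* The graph of S stays fixed, and we use induction on |P|+|Q|. The claim is trivial if either set is empty. Otherwise it suffices to find a member of Q lying in at most t pairs, or a member of P lying in at most 7^D k+Γ/t pairs, and to remove it.

Let q₀ ∈ Q have the smallest k-distance ρ, and let P₀ = {p ∈ P : q₀ ∈ L(p)}. If |P₀| ≤ t, remove q₀. Suppose that |P₀| > t. By (4), all of P₀ lies within 7ρ of q₀. Define

$$X=\{x\in S:\ r(x)\ge\rho\ \text{ and }\ x\to p\ \text{ for some } p\in P_0\}.$$

Each x ∈ X satisfies |x−q₀| ≤ r(x)+7ρ, so |X| ≤ 17^D k by Lemma 3. Each record has k+1 outgoing arrows. Hence some p ∈ P₀ receives at most 17^D k(k+1)/t arrows from X.

Fix this p, and consider the paths q→m↔x→p with q ∈ Q.

- By Lemma 5, the paths with x ∈ X account for at most 11^D k·17^D k(k+1)/t = Γ/t records q.
- If x ∉ X, then r(x) < ρ, so |q−p| ≤ r(q)+2ρ by (4). Also r(q) ≥ ρ, by the choice of q₀. Lemma 3 allows at most 7^D k such records q.

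So p may be removed. □

*Proof of Theorem 2.* Note that Γ ≤ 2·187^D k³. Lemma 6 with P = Q = S and t = √Γ bounds the average by 7^D k+2√Γ ≤ 4·14^D k^{3/2}.

The second bound exceeds 1 when λ < 2·7^D k, so assume that λ ≥ 2·7^D k. Take P = {p : |L(p)| ≥ λ}, Q = S and t = 4Γ/λ. Lemma 6 gives λ|P| ≤ 4Γn/λ+(3λ/4)|P|. Hence |P|/n ≤ 16Γ/λ². □

Call a stream *exchangeable* if its records are almost surely distinct, their joint law is invariant under permutations, and the index inserted or deleted at each step is fixed in advance. Examples are a fixed set in random order and independent samples from an atomless distribution, with or without a sliding window.

*Corollary 1.* In an exchangeable stream, each operation updates at most 4·14^D k^{3/2} scores in expectation.

*Proof.* Given the set S, the record p is uniformly distributed in S. Apply Theorem 2. □

We now turn to running times, with D fixed. Let T_kNN and T_kRNN be the times for a neighbor query and a reverse query. Let T_index be the time to update the index, including the O(k) changed k-distances if the index stores them.

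*Corollary 2.* An insertion takes time O(T_kNN + T_kRNN + T_index + k²), and a deletion takes time O(k·T_kNN + T_index + k²). If each index operation costs O(log n), as assumed in [1, Corollary 4], both are O(k log n + k²).

*Proof.* Apart from the index operations, Steps 1–4 spend O(k) time on each member of M(p). For Step 4 this uses Lemma 2. By Theorem 1, |M(p)| = O(k). □

The assumption on the index can be removed in two cases.

*Corollary 3.* All scores can be maintained in time O(k² + k polylog n) per operation

(a) amortized, for every stream of planar records in general position;

(b) in expectation, for every exchangeable stream in any fixed dimension.

*Proof.* We use the construction of [11]. Partition R^D∖{0} into O(1) polyhedral cones K of angular diameter at most 30°, and choose a unit vector u_K in each. Order the records of y+K by ⟨·,u_K⟩, breaking ties lexicographically. Let Y_K(y) consist of the first k of them, or all of them if there are fewer.

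If y ∈ kNN(z) and z ∈ y+K, then z ∈ Y_K(y). Indeed, a record z′ preceding z satisfies |z′−y| ≤ |z−y|/cos 30° < 2|z−y| cos 30°. The law of cosines then gives |z′−z| < |y−z|, and there are fewer than k such records z′.

For a fixed number of coordinates, dynamic range trees [13] support updates and successor queries within an orthogonal range in worst-case polylogarithmic time. They report a range in polylogarithmic time plus polylogarithmic time per output. Membership in y+K is an orthogonal range condition in the linear forms defining K. So we can find the sets Y_K(p) in time O(k polylog n). Testing their members answers the reverse query at p.

For (a), the structure of [12] answers planar kNN queries in time O(log²n + k), with polylogarithmic amortized updates. Apply Corollary 2.

For (b), maintain all the sets Y_K(y). For each z, keep the set Z(z) = {y : z ∈ Y_K(y) for some K} in a search tree, in the order of the neighbors of z. Its first k members form kNN(z), so they can be read in time O(k + log n).

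An operation at p creates or removes the sets Y_K(p). It also exchanges at most one member of one set Y_K(y) for each y ∈ Z(p). On insertion, Z(p) is found by range reporting, with the key of the last member of Y_K(y) stored as an extra coordinate of y (infinite if that set has fewer than k members). On deletion, each replacement is found by one successor query. The cost is O((k+|Z(p)|) polylog n). Since Σ_z |Z(z)| = O(kn), exchangeability gives E|Z(p)| = O(k). The remaining work is O(k² + k log n), as in Corollary 2. □

## IV. LOWER BOUNDS

On the line, an arrow spans at most k positions in sorted order, so |L(p)| ≤ 6k+1. From dimension two on, the bounds of Section III have the correct order.

**Theorem 3.** Let D ≥ 2 and k ≥ 4.

(a) There is N₀ = N₀(k,D) such that, for every N > N₀, some stream of N insertions has the following property. Each insertion after the first N₀ changes at least ⌊k/4⌋ densities and at least e^{(D−2)/20}k²/20 scores.

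(b) For Δ ≥ (1000k)⁶, there is a set of spread at most Δ in which one operation changes Ω(k·min{k, log Δ}) scores.

(c) For Δ ≥ (1000k)⁶, there is a set of spread at most Δ whose insertion in random order changes, in expectation, Ω(k·min{√k, log Δ}) scores per record. Without a restriction on spread, there are arbitrarily large sets for which this number is Ω(k^{3/2}).

The constants in (b) and (c) are absolute. Reversing time gives the same bounds for deletions.

### A. The construction

Choose positive integers ℓ and s with (ℓ+1)s ≤ k/2. Put R_i = ℓ·100^{i+1} for 0 ≤ i ≤ s, and ε = 1/(20R_s). Let W ⊂ R^{D−2} be a nonempty set of vectors of norm at most 12 with pairwise distances at least 14. For D = 2, take W = {0}. In R×R×R^{D−2}, place the following records, for 1 ≤ j ≤ ℓ, 1 ≤ i ≤ s and w ∈ W:

- a *core* C_j of records on the segment {(−t, j, 0) : 0 ≤ t ≤ ε};
- a *shield* G₀ of records within ε of b₀ = R₀(−1, 8, 0);
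- at level i, the *relays* x_{ij} = (5R_i, j, 0) and the *hub* h_i = (3R_i, 3R_i, 0);
- at level i, a cluster G_{iw} of ⌊k/2⌋ *satellites* within ε of b_{iw} = R_i(−1, 8, w).

We call relays and hubs *connectors*. There are at most k/2 of them. A change in one core will pass through a relay and a hub to the satellites, at all levels at once.

*Lemma 7.* Let S be a subset of these records that contains x_{ij}, h_i, at least k+1 records of G₀ and at least k+1 records of C_j. Let p be one of the ⌊k/2⌋ rightmost records of S ∩ C_j. Then inserting p into S∖{p} strictly increases lrd(h_i), and strictly increases LOF(q) for every satellite q ∈ S of level i.

*Proof.* Write R = R_i, x = x_{ij} and h = h_i. All core records have norm at most 2ℓ. The cores, the shield and the levels below i lie within 0.15R of the origin; call these records *inner*. Records of level i have norm at most 15R, and those of higher levels have norm at least 400R. The description of neighbors below is valid both before and after the insertion.

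*Step 1: r(x) strictly decreases and remains at least 5R.* The connectors of level at most i are at distance less than 5R from x. At level i this is immediate. At a lower level with scale R′, the squared distance is at most (5R−3R′)²+9R′² < 25R².

The records of C_j lie at distinct distances in [5R, 5R+ε]. All other records are farther away. For the other cores this holds because 25R²+1 > (5R+ε)². For the shield and the satellites it holds because their first coordinates are less than −ε.

So the neighbors of x are fewer than k/2 connectors, followed by the records of C_j from right to left. The k-th neighbor has rank greater than k/2 in C_j. Inserting p therefore moves it strictly closer to x.

*Step 2: no density outside the cores decreases, and lrd(h) strictly increases.* An insertion increases no k-distance. Suppose that p replaces z as a neighbor of a record y outside the cores. Since r(p) ≤ ε, the new term reach(y,p) equals |y−p|, and |y−p| ≤ |y−z|. Hence no term of the sum in (2) increases.

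We have |h−x| < 3.7R. Inner records are more than 4R from h, and satellites of level i are more than 6R from h. Thus only connectors are as close to h as x is, and x ∈ kNN(h). By Step 1, the term reach(h,x) = r(x) strictly decreases.

*Step 3: no satellite or shield record has a neighbor in a core.* A shield record has k other shield records within 2ε. Consider a satellite whose cluster has center b = R′(−1,8,w). Then

$$|b-b_0|^2=|b|^2-130R'R_0+65R_0^2\le |b|^2-129R'R_0 .$$

Since |b| < 14.5R′, this gives |b−b₀| ≤ |b|−4R₀ = |b|−400ℓ. So all shield records are closer to the satellite than any core record is.

It follows that the insertion leaves the neighbor sets and k-distances of all satellites and shield records unchanged. It also follows that r(q) ≤ 15R for every satellite q of level i.

*Step 4: h ∈ kNN(q) for q ∈ G_{iw}.* Put b = b_{iw}. We have |b−h| = R(41+|w|²)^{1/2} < 13.7R, while the other clusters of level i are at least 14R−2ε from q. Moreover,

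$$|b|-|b-h|=\frac{24R^2}{|b|+|b-h|}>0.8R,$$

so the inner records are also farther from q than h is. Thus the records as close to q as h is belong to G_{iw} or are connectors. There are fewer than k of them besides q.

*Step 5: lrd(q) is unchanged.* By Step 3, a neighbor y of q either has unchanged k-distance or is a connector of level at most i. In the latter case, the k records of (S ∩ C_j)∖{p} show that r(y) ≤ |y|+2ℓ < 5.1R, whereas |q−y| > 5.9R. So reach(q,y) = |q−y| both before and after the insertion.

By Steps 2–4, σ(q) strictly increases. Together with Step 5 and (3), this proves the lemma. □

### B. Adversarial and random streams

*Proof of Theorem 3.* (a) For D ≥ 3, let W be a maximal subset of the sphere of radius 12 in R^{D−2} with pairwise distances at least 14. The caps of angular radius arccos(23/72) about its members cover the sphere. In R^d, a cap of angular radius arccos η, with 0 < η < 1, has normalized measure at most e^{−dη²/2} [14]. Hence |W| ≥ e^{(D−2)/20}, and this also holds for D = 2.

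Take ℓ = 1, s = ⌊k/4⌋ and |G₀| = k+1. Insert all records outside the core, and then insert the core from left to right. Once the core has k records, Lemma 7 applies to every further insertion at every level. Each such insertion changes s densities and s⌊k/2⌋|W| ≥ k²|W|/20 scores.

(b) From now on take W = {0}. Give each core and the shield 2k+1 records, and space each cluster evenly on a segment of length ε. The spread is at most

$$30R_s\cdot 2k/\varepsilon=1200kR_s^2\le(1000k)^3\,10^{4s}.$$

This is at most Δ whenever s ≤ s₀ := ⌊(log₁₀Δ)/8⌋. Take ℓ = 1 and s = min{⌊k/4⌋, s₀}. By Lemma 7, an operation at the rightmost core record changes s⌊k/2⌋ scores.

(c) Take ℓ = s = min{⌊√k/2⌋, s₀}. Then (ℓ+1)s ≤ k/2, and the number of records is

$$(s+1)(2k+1)+s\lfloor k/2\rfloor+s(s+1)\le 6sk.$$

Generate the random order by independent uniform arrival times in [0,1]. Let p be one of the ⌊k/2⌋ rightmost records of a core C_j, and let q be a satellite of level i. There are s²⌊k/2⌋² such pairs.

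With probability 1/2, the record p arrives after time 1/2. Given such an arrival time, the other records are present independently, each with probability at least 1/2. The following three events are then independent:

- q, x_{ij} and h_i are present, with probability at least 1/8;
- at least k of the other 2k records of C_j are present, with probability at least 1/2;
- at least k+1 of the 2k+1 shield records are present, with probability at least 1/2.

By Lemma 7, the insertion of p changes LOF(q) with probability at least 1/64. The expected number of changes per record is therefore at least s²⌊k/2⌋²/(384sk) = Ω(sk).

For arbitrarily large sets, take s = ⌊√k/2⌋ and any number of translated copies, separated by more than the diameter of one copy. On the event above, the copy containing p has at least k+1 other records present. All their neighbors then lie in that copy, so the same count applies. □

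## V. CONCLUSIONS AND FUTURE WORK

For distinct records in each fixed dimension D ≥ 2, exact maintenance of LOF changes Θ(k²) scores per operation in the worst case. In random order it changes Θ(k^{3/2}) scores in expectation on the worst data sets. The quadratic growth suggested by the experiments in [1] is thus a valid bound for all such data, and it can be improved for random streams. By Theorem 3(a), the term k² in Corollary 2 is unavoidable for algorithms that store every score.

The dependence on dimension is determined less precisely. Theorems 1 and 3(a) show that the worst-case coefficient of k² grows exponentially with D, but the bases in the two bounds differ. When k is small compared with our constants, the earlier estimate O(τ²k³) can still be numerically smaller. Finding the correct base remains open. It also remains open whether the expected running time on exchangeable streams, like the number of changed scores, can be made subquadratic in k.
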